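# Rounding Flow Networks Online: Optimal Multiprocessor Scheduling of Sporadic Tasks in Discrete Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online scheduling of implicit-deadline tasks on $M$ identical processors in *discrete time*, where task parameters, releases and scheduling decisions are integral. Cho and Easwaran gave an optimal unfair scheduler for periodic tasks in this model. It replaces the fractional capacities of their flow network by capacities from a simulated fair schedule, takes pseudo-polynomial time, and leaves sporadic tasks open. We show that the capacities need no replacement: every solution of the fractional network can be rounded in its first window. This gives an optimal discrete-time scheduler for $N$ *sporadic* tasks with $O(N^3)$ operations per event. We then construct a second optimal discrete-time scheduler, for a sporadic task set known in advance, with $O(1)$ amortized preemptions and migrations per job. The constant is large but absolute, the bound holds up to total utilization $M$, and its order cannot be improved. The second scheduler takes pseudo-polynomial time.

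## 1 Introduction

Many real-time kernels dispatch jobs only at timer ticks. On a fully loaded multiprocessor this is a serious restriction. An allocation that is too small by a fraction of a tick can cause a deadline miss, and there is no idle capacity with which to round all allocations up. The classical remedy is *fairness*, which keeps every task close to a uniform rate of progress, at the price of frequent preemptions. This paper shows how to avoid that price.

### 1.1 Motivational examples

A task $\tau_i=(C_i,P_i)$ releases jobs at least $P_i$ time units apart. Each job needs $C_i\le P_i$ units of execution within $P_i$ units of its release. Put $u_i=C_i/P_i$ and $U=\sum_i u_i$.

**Definition 1** (RT-optimality). A scheduler is *RT-optimal* if it meets all deadlines whenever $U\le M$.

Cho and Easwaran [8] cut the future into windows at the deadlines of the current jobs. They reserve rate $u_i$ for the later jobs of each task and distribute the remaining capacity by a maximum flow. Table 1 shows three tasks released at time 0 on two processors.

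**Table 1.** A fractional solution, and the solution after one exchange.

| | $[0,2)$ | $[2,3)$ | $[3,6)$ |
|---|---|---|---|
| capacity | 4 | 3/2 | 5/2 |
| $\tau_1=(1,2)$ | 1 | | |
| $\tau_2=(2,3)$ | 4/3 → 1 | 2/3 → 1 | |
| $\tau_3=(5,6)$ | 5/3 → 2 | 5/6 → 1/2 | 5/2 |

This network has no integral solution, since 8 units are required and the rounded-down capacities sum to 7. However, only the first window is executed before the network is rebuilt, and one exchange makes that window integral.

### 1.2 Contribution

(1) We prove that such exchanges always exist (Theorem 1). The continuous-time network of [8] therefore gives an RT-optimal scheduler for sporadic tasks in discrete time, which settles the extension left open there. It needs $O(N^3)$ operations per event. The discrete-time bound in [8] grows with the largest period.

(2) We give an RT-optimal discrete-time scheduler for a known set of sporadic tasks that incurs $O(n)$ preemptions and migrations on $n$ jobs (Theorem 2). The constant does not depend on $M$, $N$, the utilizations or the periods. The best published bound we know for an RT-optimal scheduler is $O(\log M)$ per job, and it needs both periodic releases and continuous time [13].

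**Table 2.** RT-optimal online schedulers for implicit deadlines. A dash means that we know of no bound depending on $M$ alone that is better than linear.

| Algorithm | Time model | Tasks | Amortized preemptions per job |
|---|---|---|---|
| RUN [13] | continuous | periodic | $O(\log M)$ |
| U-EDF [11], QPS [9] | continuous | sporadic | – |
| BF [15], fn-EDF [8] | discrete | periodic | – |
| PD² [14], BF² [12] | discrete | sporadic | – |
| Theorem 2 | discrete | sporadic | $O(1)$ |

Section 2 contains the algorithms and their proofs. Section 3 discusses their limits, Section 4 reviews related work, and Section 5 concludes.

## 2 Scheduling Algorithms

### 2.1 System model

All $C_i$, $P_i$ and release times are integers, and $U\le M$. The scheduler knows the task parameters but learns of a release only when it occurs. *Slot* $s$ is the interval $[s,s+1)$. In each slot at most $M$ jobs run, each on one processor.

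A job $j$ is *active* from its release to its deadline $d_j$, even if it finishes earlier. A slot allotted to a finished job is left idle, which adds no preemption. A job that runs in consecutive slots keeps its processor, so every migration follows a preemption.

The notation $O(\cdot)$ hides only absolute constants.

### 2.2 Problem formulation

A task is *reserved* in slot $s$ if none of its jobs released so far is active in $s$. Write $x[t,T)=\sum_{t\le s<T}x(s)$, and call this the *amount* of $x$ on $[t,T)$.

**Definition 2** (Plan). A *plan* at time $t$ gives each active job $j$ rates $x_j(s)\in[0,1]$ for $t\le s<d_j$, subject to two conditions.

- Its *total* $x_j[t,d_j)$ is an integer and is at least its unexecuted work.
- In every slot $s\ge t$, the *load* $\sum_j x_j(s)+\sum_{i\text{ reserved in }s}u_i$ is at most $M$.

A newly released job of $\tau_i$ receives the rate $u_i$ throughout its active interval. This leaves every load unchanged.

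Let $W_1,W_2,\dots$ be the windows delimited by $t$ and the deadlines of the active jobs, and let $l_k$ be the length of $W_k$. The network of [8] asks for numbers $0\le X_{j,k}\le l_k$ that sum over $k$ to the total of $j$ and satisfy
$$\sum_j X_{j,k}\le Cap(W_k)=\Big(M-\sum_{i\text{ reserved in }W_k}u_i\Big)\,l_k .$$
A plan gives a solution by summing over windows. A solution gives a plan by spreading each $X_{j,k}$ evenly.

### 2.3 Flow network model on the discrete-time model

**Lemma 1** (Exchange). *Let jobs $a,b$ have rates in $[0,1]$ and integral totals, and let $t<T\le\min(d_a,d_b)$. Suppose that neither $A=x_a[t,T)$ nor $B=x_b[t,T)$ is an integer, and that*

- *(i) $x_a+x_b\le1$ throughout $[t,T)$, or $x_a+x_b\ge1$ throughout $[t,T)$; or*
- *(ii) $\lfloor A\rfloor=\lfloor B\rfloor$.*

*Then the rates can be changed within $[0,1]$, keeping both totals and the sum in every slot, so that:*

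1. *one of the two amounts on $[t,T)$ becomes an integer;*
2. *for every $s\ge T$, each of $x_a[t,s)$ and $x_b[t,s)$ stays between its old floor and ceiling;*
3. *each of $x_a,x_b$ changes by less than 1 in $\ell_1$-norm on the slots from $T$ on;*
4. *if $T=t+1$ and a slot at or after $s\ge T$ changes, then the old $x_a[t,s)$ and $x_b[t,s)$ were non-integers with equal floors.*

*Proof.* Let $D=\min(d_a,d_b)$ and $\sigma=x_a+x_b$. Let $f,g$ be the fractional parts of $A,B$. Replacing both rates $x$ by $1-x$ on $[t,D)$ preserves the statement, so assume $f+g\le1$.

With $\sigma$ fixed on a set $I$ of slots, either job can be given any amount in
$$R(I)=\Big[\sum_I(\sigma-1)^+,\ \sum_I\min(\sigma,1)\Big].$$
This interval has midpoint $\frac12\sum_I\sigma$. It contains the integer $q(I)=|\{s\in I:\sigma(s)\ge1\}|$.

First, $R([t,T))\supseteq[A-f,A+g]$. Under (i), giving $a$ either endpoint of $R$ makes one of the two amounts integral, and no point of $(A-f,A+g)$ does so. Under (ii), $[A-f,A+g]$ has the same midpoint as $R$ and has no integer in its interior.

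For $T\le s\le D$, let $q=q([T,s))$ and
$$p(s)=\sum_{[T,s)}\min(x_a,1-x_b),\qquad p'(s)=\sum_{[T,s)}\min(x_b,1-x_a).$$
These are the quantities that can be passed from $a$ to $b$ and from $b$ to $a$. Thus
$$x_a[T,s)-p(s)\le q\le x_a[T,s)+p'(s),\qquad x_b[T,s)-p'(s)\le q\le x_b[T,s)+p(s).\tag{1}$$
Call $s$ *short* if $p(s)<g$ and $p'(s)<f$. For short $s$, (1) gives
$$f+x_a[T,s),\quad g+x_b[T,s)\ \in\ (q,q+1).\tag{2}$$
The time $T$ is short. The time $D$ is not, because one of the two jobs has an integral amount on $[t,D)$.

Let $s^*$ be the first time that is not short. By symmetry assume $p(s^*)\ge g$. Pass $g$ from $b$ to $a$ inside $[t,T)$. Return it inside $[T,s^*)$, as early as possible. This gives 1 and 3.

Amounts up to times $s\ge s^*$ are unchanged. For $T\le s<s^*$, the first number in (2) rises to $f+g+x_a[T,s)-p(s)\le q+1$. The second falls to $x_b[T,s)+p(s)\ge q$. This gives 2. Finally, only slots before $s^*$ change, so (2) gives 4. ∎

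Condition (i) holds whenever both rates are constant on $[t,T)$, and in particular on a single slot.

To *round up* a job on $[t,T)$ is to raise its amount there to the next integer and remove the difference from its earliest later slots. This operation also has properties 2 and 3.

To *round a slot* is to apply exchanges until at most one rate in that slot is fractional, and then to round that rate up. The jobs with rate 1 then fit on the available processors, since the number of processors is an integer.

**Theorem 1.** *Any solution of the network can be changed, in $O(N^2)$ operations, into a solution in which at most one $X_{j,1}$ is not an integer. If $Cap(W_1)$ is an integer, all $X_{j,1}$ can be made integers. Each $X_{j,1}$ stays between its old floor and ceiling.*

*Proof.* Spread the solution evenly and apply Lemma 1 on $W_1$ at most $N-1$ times, averaging over each window after each application. The functions $p,p'$ are linear on each window, so an exchange takes $O(N)$ operations. If $Cap(W_1)$ is an integer, round up the last fractional amount. ∎

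**Corollary 1.** *There is an RT-optimal discrete-time scheduler for sporadic tasks that uses $O(N^3)$ operations per release or deadline.*

*Proof.* At each event, solve the network by a cubic maximum flow algorithm, as in [8], and apply Theorem 1. Lay out the amounts of $W_1$ by McNaughton's wrap-around rule [10], with the fractional job last.

Only the end of this layout can be non-integral. Extend the last piece to the end of its slot, on a processor that is otherwise idle. The extension does not meet the other piece of the same job, which starts at an integer time.

It remains to find a plan at the next event $t'$. In the unextended layout, the number of busy processors is nonincreasing over time. Spreading the part after $t'$ evenly over the rest of $W_1$ therefore respects the load bound. Each resulting rate is at most 1. If the extension was executed, deduct it from that job's plan. All totals are then integers, and new releases preserve the plan. ∎

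### 2.4 Flow control

We now control the plan so that jobs rarely change state.

A task and its jobs are *light* if $u_i\le1/2$, and *heavy* otherwise. The *default state* of a light job is waiting, and that of a heavy job is running. The planned *deviation* $y_j$ is $x_j$ for a light job and $1-x_j$ for a heavy job. Put
$$\mu_i=\min(u_i,1-u_i),\qquad \Phi=\sum_i\mu_i .$$

A *switch* is a change between running and waiting during a job's active interval. Every preemption is a switch. A maximal run of non-default slots causes at most two switches.

**Bins.** Every active job belongs to one bin, and the members of a bin are all light or all heavy.

- A released job $j$ of $\tau_i$ *founds* an *ordinary* bin. The *reference* $r(s)$ of this bin is $\mu_i$ for $s<d_j$ and 0 afterwards.
- Merging two bins unites their members and founders, and adds their references. An ordinary bin is discarded when its last founder expires.
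- A job may be *retired*, at most once. It then moves to a *retired* bin, whose reference is 0. Its old bin keeps its reference.
- A bin may be *closed until* a time $T$. Otherwise it is *open*.

The *weight* of a bin is its reference at the current time. To *tidy* is to merge open ordinary bins of the same type as long as the resulting weight is at most $1/2$, and to merge all open retired bins of each type. Thus all weights are at most $1/2$. After tidying, all but at most two open ordinary bins have weight above $1/4$.

**Potential.** Let $y_\beta$ be the sum of the deviations of the members of bin $\beta$. Define
$$\Pi=\sum_\beta\sum_s\psi\big(y_\beta(s)-r_\beta(s)\big),\qquad \psi(z)=\max(4z,-z),$$
where $s$ ranges over the unexecuted slots in which $\beta$ is not closed.

Releases and merges do not increase $\Pi$, and exchanges within a bin do not change it. Before any other exchange or rounding up on $[t,T)$, we remove those slots from $\Pi$ for the bins involved. By Lemma 1, the exchange then adds at most 8, and rounding up adds at most 4.

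For any part of the execution we use the following counts:

- $S$ is the number of switches;
- $\Gamma$ and $\Delta$ are the sums of the increases and of the decreases of $\Pi$;
- $E$ is the number of releases, deadlines and retirements.

**Algorithm 1: Prepare$(t,T)$.** The input is $m_0$ open bins and $g$ further jobs whose bins are closed until $T$ or later. Only jobs that are active throughout $[t,T)$ take part. Put $L=T-t$.

1. Close the bins until $T$. Replace each participating rate on $[t,T)$ by its mean, and do so again after every change below.
2. Treat each ordinary bin whose participants have total deviation at most $L$ on $[t,T)$ as follows. While two members $a,b$ with $d_a\le d_b$ both have positive deviation there, pass deviation from $b$ to $a$ on $[t,T)$. Pass an equal quantity from $a$ to $b$ in later slots. Stop when $b$ has none left on $[t,T)$, or when $y_b(s)=1$ in every slot $s\ge T$ with $y_a(s)>0$. In the second case retire $a$. Jobs retired from one bin form one new bin, closed until $T$.
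3. Apply exchanges on $[t,T)$, first within bins and then arbitrarily, until at most one amount is not an integer.

**Lemma 2.** *Prepare preserves all totals, the sum of the amounts on $[t,T)$, and the load in every later slot. It has $\Gamma=O(m_0+g)$. Afterwards, $O(m_0+g+E+\Delta)$ participants have positive deviation on $[t,T)$. The total deviation there of the participants that began in any one bin changes by less than 2.*

*Proof.* The preservation claims hold for each operation separately.

A retirement in Step 2 does not change $\Pi$. Wherever $y_a(s)>0$, the old bin still has deviation at least 1, which exceeds its reference. So the term $4y_a(s)$ merely moves to another bin.

After the exchanges within bins, each of the at most $2m_0$ bins has at most one non-integral amount. This gives the bound on $\Gamma$. With property 2 of Lemma 1, it also gives the last claim.

A bin treated in Step 2 keeps at most one member with positive deviation. Each other participant from it with positive deviation has just been retired. Consider an untreated bin with total deviation $Y$. Either it is retired or $Y>L$, so closing it lowered $\Pi$ by at least $2Y$. After Step 3, at most $Y+2$ of its members have positive deviation. ∎

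**Absorption.** Let $a,b$ have constant rates with sum $\sigma$ on $[t,T)$, and let the amount $A$ of $a$ be an integer. To *absorb $a$ into $b$*, put $a$ to *sleep* until $T$ by deleting that part of its plan. Then use one of the following rules.

- If $\sigma\le1$, give $b$ the rate $\sigma$. The first $A$ slots that the new $b$ receives are used by $a$, and the rest by the old $b$.
- If $\sigma\ge1$, give $b$ the rate $\sigma-1$ and *set aside* one processor on $[t,T)$. Whenever the new $b$ receives a slot, both jobs run. In the other slots exactly one runs: $a$ waits in the first $T-t-A$ of them, and the old $b$ waits in the rest.

If $\sigma=1$, use the first rule for light $a$ and the second for heavy $a$. A processor set aside contributes 1 to the load, so loads are unchanged. Totals remain integers.

From then on the new $b$ is scheduled like any other job, and $T$ is a *checkpoint* of $b$. We absorb only when neither job has a pending checkpoint before $T$.

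Call any other operation *safe* if it has the following property. For each job and each of its pending checkpoints, the number of slots received plus planned before that checkpoint stays between its old floor and ceiling. Exchanges and rounding up on $[t,T)$ are safe if no pending checkpoint precedes $T$.

**Lemma 3.** *If all other operations are safe, the absorption rules give every job the number of slots that its plan promised. To count switches, one may regard sleeping jobs as being in their default state, and add 6 for each absorption of a job with positive deviation.*

*Proof.* Undo the operations in reverse order. We claim that the number of slots a job eventually receives before a pending checkpoint, or before its deadline, is the floor or ceiling of its current received-plus-planned amount. The claim passes backwards through safe operations, because the intervals between floor and ceiling are nested.

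At an absorption, let $B$ be the old amount of $b$ and put $L=T-t$. By the claim, the new $b$ receives the floor or ceiling of $A+B$ under the first rule, and of $A+B-L$ under the second. Hence $a$ receives exactly $A$, and the old $b$ receives $\lfloor B\rfloor$ or $\lceil B\rceil$. For later checkpoints and deadlines, the count and the plan of each job shift by the same integer. This proves the claim.

Each rule changes its preferred job once. So the two jobs together have at most two more switches inside the window than the new $b$ has, and at most four more at its ends. If $a$ has zero deviation, it stays in its default state and nothing is added. ∎

### 2.5 Scheduling a subsystem

A *subsystem* on $[t_0,t_1)$ consists of:

- $m$ processors;
- tasks with $\sum\mu_i\le\varphi$, together with their future jobs and open bins;
- at most $g$ *loose* jobs, whose bins are closed until $t_1$ or later.

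We require that its jobs are awake at $t_0$ and have no checkpoint in $(t_0,t_1)$. Its own load must be at most $m$ in every slot of $[t_0,t_1)$.

**Algorithm 2.** At $t_0$, and at each release or deadline $t<t_1$ in the subsystem, do the following if some job is active.

1. Let $T$ be the smaller of $t_1$ and the next deadline of an active job, awake or asleep. Tidy the open bins.
2. Apply Prepare$(t,T)$ to the open bins and all other awake jobs.
3. Absorb all other awake jobs into the one with a non-integral amount, or into an arbitrary one if there is none. Let $A$ be the resulting amount.
4. Run this job in the first $\lceil A\rceil$ slots, stopping at the next event $t'\le T$. If it ran for $e$ slots, spread $(A-e)^+$ evenly over $[t',T)$. Deduct $(e-A)^+$ from its earliest slots from $T$ on.

**Lemma 4.** *Algorithm 2 uses at most $m$ processors, is safe, and increases no load of the subsystem from $t_1$ on. At $t_1$, the jobs it put to sleep are awake and the bins it closed are open. Moreover,*
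$$\Gamma=O\big((\varphi+g+1)(E+1)\big),\qquad S=O\big((\varphi+g+1)(E+1)+\Delta\big).$$

*Proof.* Every pending waking time, reopening time or checkpoint created by the algorithm is either $t_1$ or the deadline of an active job. It is therefore at least $T$.

Consequently, the reservations and the processors set aside are constant on $[t,T)$, and averaging preserves the load bound. Members of open bins have no pending checkpoints, so Step 2 of Prepare is safe. The remaining operations are safe by Lemma 1.

If $A>0$, the load bound implies that at most $m-1$ processors are set aside. So Step 4 has a processor. It does not increase the job's remaining rate, and its deduction is a rounding up.

In every slot, at most one member of the bins closed by this algorithm is awake. Indeed, each iteration leaves only one job awake on $[t,T)$, and changes no sleeping or closing status after $T$. Hence Prepare receives at most $4\varphi+4$ bins and $g+1$ further jobs. There are at most $E+1$ iterations, and Step 4 creates at most one non-default run in each. Lemmas 2 and 3 give the bounds. ∎

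### 2.6 Scheduling in phases

Fix $\eta=10^{-2}$ and $\varepsilon=10^{-5}$. If $\Phi\le1/\varepsilon$, we apply Algorithm 2 to the whole system on $[0,\infty)$. Assume from now on that $\Phi>1/\varepsilon$.

Time is divided into phases. A phase starts at a time $t$ with a plan in which every job is awake and every bin is open. We enter the releases at $t$ and tidy. Let $B\le4\Phi+2$ be the number of ordinary bins. For a phase ending at $t'$, the count $E$ includes the releases and deadlines in $(t,t']$.

If $B\le\eta\Phi$, the phase is *sparse*.

Otherwise put $k=\lfloor\varepsilon\Phi\rfloor$. At least $B>k$ jobs are active. The phase ends at their $k$th smallest deadline $T$, so that
$$\Phi=O(E).\tag{3}$$
Put $L=T-t$. Call an active job *early* if its deadline precedes $T$. There are fewer than $k$ early jobs.

An ordinary bin is *good* if its weight exceeds $1/4$, it has no early founder, and its terms of $\Pi$ on $[t,T)$ sum to at most $L/8$. The deviation of a good bin on $[t,T)$ lies in $[L/8,5L/8]$.

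The phase is *hosted* if $L\ge80$ and at least $B/2$ bins are good. Otherwise it is *slotted*.

We call a phase *valid* if it uses at most $M$ processors, meets its deadlines, ends (if it ends) in a state from which a phase can start, and satisfies
$$S=O(E+\Delta),\qquad \Gamma\le O(E)+\Delta/2.\tag{4}$$

#### Hosted phases

The idea is to confine all releases to subsystems with bounded $\varphi$ and $g$. Long-lived jobs fill the fractional capacity that these subsystems leave unused.

**Lemma 5.** *A hosted phase can be executed validly.*

*Proof.* **Carriers.** Apply Prepare$(t,T)$ to all bins. Early jobs keep their rates. Individual loads on $[t,T)$ may now exceed $M$, but their mean does not.

Let $z$ be the participant with a non-integral amount, or any participant if there is none. For each good bin that did not contain $z$, absorb its original members into one of them, called a *carrier*. Absorb all remaining participants into $z$.

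By Lemma 2 and $L\ge80$, each carrier has a constant rate in $[1/10,9/10]$. There are at least $\eta\Phi/2-1$ carriers.

**Hosts.** Each early job, together with its task, forms a *host*. Partition the tasks that have no active job into further hosts. Each of these has $\sum\mu_i\le1/\varepsilon+1/2$, and all but at most one have $\sum\mu_i\ge1/\varepsilon$.

The number $h$ of hosts is at most $2\varepsilon\Phi$. Every release before $T$ occurs in a host. The load of a host varies by at most 1 over $[t,T)$.

There are at least $420\varepsilon\Phi\ge210h$ carriers. Assign to each host 60 carriers as *residents* and 60 as *visitors*. The remaining carriers, at least $90h$ of them, are *balancers*.

**Reshaping.** Split $[t,T)$ into consecutive intervals $I_1,I_2,J$, with $|J|\in\{20,21\}$ and $|I_1|=|I_2|=\ell\ge20$. For each host, make three changes.

1. Let $m_1$ be the ceiling of the maximum load on $I_1$ of the host and its residents. The gap $e_1(s)$ between $m_1$ and this load lies in $[0,2)$ and varies by at most 1. For $s\in I_1$, add $e_1(s)/60$ to each resident in slot $s$, and subtract the same in slot $s+\ell$.
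2. Let $m_2$ be the ceiling of the maximum load on $I_2$ of the host, its residents and its visitors. The corresponding gap $e_2(s)$ lies in $[0,3)$. For $s\in I_2$, add $e_2(s)/60$ to each visitor in slot $s$, and subtract the same in slot $s-\ell$.
3. Lower each visitor evenly on $I_1$ until its amount there is an integer. Spread the difference, which is less than 1, evenly over $J$.

No rate changes by more than $1/10$, and no amount on $[t,T)$ changes.

The load $\Lambda(s)$ of the whole system now differs from its mean $\bar\Lambda\le M$ by at most $9h$. Each host accounts for at most 1 through its own load, 2 through its residents, and 6 through its visitors. Subtract $\Lambda(s)-\bar\Lambda$ from the balancers in equal shares. Their rates stay in $[0,1]$ and their amounts are unchanged. Every load on $[t,T)$ now equals $\bar\Lambda$, so we again have a plan.

**Execution.** On $I_1$, each host with its residents has load exactly $m_1$. Run Algorithm 2 on it with $m_1$ processors. The visitors, the balancers and $z$ form one more subsystem. Its load fits on the remaining processors that are not set aside, so run Algorithm 2 on it as well.

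This last subsystem has no event inside $I_1$, and the visitors have integral amounts on $I_1$. Therefore no exchange or rounding up involves a visitor, and their later rates are untouched.

By Lemma 4, on $I_2$ each host with its residents and visitors fits on $m_2$ processors. The balancers and $z$ fit on the rest. Run Algorithm 2 on these subsystems. Finally, execute $J$ by rounding each slot among all awake jobs.

All of these operations are safe for the checkpoint $T$. At $T$, every job is awake and every bin is open.

**Cost.** Prepare and the initial absorptions give $\Gamma=O(\Phi)$ and $S=O(\Phi+E+\Delta)$. Each host has $\varphi,g=O(1)$. The additional subsystem has $g=O(\Phi)$ and performs two iterations in total. Each of the at most 21 slots of $J$ involves $O(\Phi+E)$ awake jobs.

Altogether $\Gamma=O(\Phi+E)$ and $S=O(\Phi+E+\Delta)$. With (3), this gives (4). ∎

#### Slotted phases

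A slotted phase is either short or releases much potential, so switches in every slot are affordable. The point is to keep rounding from creating much potential after $T$.

**Lemma 6.** *A slotted phase can be executed validly.*

*Proof.* Close all bins until $T$, including those founded during the phase. Let $D\le\Delta$ be the potential removed at time $t$.

If $L\ge80$, at least $B/2-k-2\ge\eta\Phi/4$ bins each lose more than $L/8$. Whether or not $L\ge80$, it follows that
$$\Phi L\le80\Phi+3200D.\tag{5}$$
The planned deviation on $[t,T)$, including that of later releases, is at most $\Phi L+D$.

At time $s$, call a job *fractional* if its amount on $[s,T)$ is not an integer. Its deadline is then after $T$.

At time $t$, apply Lemma 1(ii) on $[t,T)$ within each bin for as long as possible. This does not change $\Pi$. Suppose that bin $\beta$ has deviation $Y_\beta$ on $[t,T)$ and is left with $p_\beta$ fractional members. Their deviations have distinct floors, so $p_\beta(p_\beta-1)/2\le Y_\beta$. Hence
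$$p_\beta\le1+\sqrt{2Y_\beta}\le1+\frac1{2\varepsilon}+\varepsilon Y_\beta .$$
Let $p$ be $\sum_\beta p_\beta$ plus the number of later releases in the phase. By (3) and (5),
$$p\le O(E)+3201\,\varepsilon D .$$

In each slot $s$, first apply Lemma 1(ii) on $[s,T)$ until no two fractional jobs have equal floors. Then round slot $s$ and execute it.

By property 4 of Lemma 1, the exchanges used to round the slot change nothing from $T$ on. The final rounding up reaches $T$ only if the job's amount on $[s,T)$ is less than 1, and it then makes that amount integral. Thus every operation that reaches $T$ reduces the number of fractional jobs. There are at most $p$ such operations.

It follows that $\Gamma\le8p\le O(E)+D/2$. Each such operation changes the deviation before $T$ by less than 2, so $S\le2(\Phi L+D+2p)=O(E+\Delta)$. ∎

#### Sparse phases

In a sparse phase, most of $\Phi$ belongs to tasks with no active job. Their unused capacity lets us give jobs more service than the plan requires.

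**Lemma 7.** *A sparse phase can be executed validly.*

*Proof.* No bins are closed or merged during the phase, and a job that retires joins the retired bin of its type. Slot $s$ is the *last slot* of the phase as soon as one of the following holds:

- more than $\eta\Phi$ jobs were released in $(t,s]$;
- the planned rates of the light jobs in slot $s$ sum to more than $\Phi/2$.

**Other slots.** All heavy jobs run. The *leader* of an ordinary light bin is its member with the earliest deadline, with ties broken in a fixed way. Leaders also run. A heavy job or leader is credited only with its planned rate. Its total may become non-integral, but it remains at least its unexecuted work.

Before executing slot $s$, treat each ordinary light bin as follows. While its leader $a$ has $y_a(s)<1$ and another member $b$ has $y_b(s)>0$, pass deviation from $b$ to $a$ in slot $s$, and from $a$ to $b$ later. Stop when $y_b(s)=0$, when $y_a(s)=1$, or when $a$ can be retired as in Prepare. In the last case, retire $a$, lower its total to its floor, and continue with the next leader. A retirement adds $O(1)$ to $\Pi$.

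If non-leaders still have positive rates in slot $s$, then $y_\beta(s)>1$. Round the slot among them, and run those with rate 1. Removing this slot lowers $\Pi$ by at least $2y_\beta(s)>2$, which pays for their switches. The rounding up adds less than 1 to $\Pi$, because it lowers the deviation of a light bin.

Also round the slot within the retired light bin, and run its members with rate 1. Each unit executed there lowers $\Pi$ by 4.

We check the number of processors. There are $m_0\le2\eta\Phi$ ordinary bins, of total weight $w\le m_0/2$. The tasks with no active job have utilization at least $\Phi-w$. A heavy task has $u_i+\mu_i=1$, so at most $M-\Phi+2w$ heavy jobs are active. At most $\Phi/2+m_0+1$ light jobs run. The sum is at most $M-\Phi/2+2m_0+1\le M$.

Each leader causes at most two switches, and there are $O(B+E)$ leaders. So these slots have $S=O(B+E+\Delta)$ and $\Gamma\le O(E)+\Delta/2$. If the phase never ends, then $B\le E$ and we are done.

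**The last slot.** Remove slot $s$ from $\Pi$, and restore integral totals as follows. Lower each leader's total to its floor. In each heavy bin, spread the amounts credited since $t$ evenly over the elapsed slots. Apply Lemma 1 to these amounts within the bin, and round up the last fractional one. For a bin founded during the phase, which has only one member, start from its release instead.

Heavy jobs ran in every elapsed slot, so the revised credits do not exceed their actual service. We again have a plan. Round slot $s$, within bins first, and execute it.

With $m_0$ ordinary bins, these operations add at most $12(m_0+2)$ to $\Pi$. They cause $O(\Phi+m_0+\Delta)$ switches.

If more than $\eta\Phi$ jobs were released, then $\Phi+m_0=O(E)$. Otherwise $m_0\le2\eta\Phi$, and removing slot $s$ lowered $\Pi$ by at least $4(\Phi/2-\eta\Phi)\ge\Phi$, while $12(m_0+2)\le\Phi/2$. In both cases (4) follows. ∎

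### 2.7 RT-optimality and the number of preemptions

**Theorem 2.** *There are an absolute constant $\kappa$ and a deterministic online discrete-time scheduler with the following property. Let the scheduler be given any set of sporadic implicit-deadline tasks with integer parameters, $C_i\le P_i$ and $U\le M$, and let releases occur at integer times. Then every deadline is met. For every time $t^*$, the number of preemptions before $t^*$ is at most $\kappa$ times the number of jobs released before $t^*$. The same bound holds for migrations.*

*Proof.* The scheduler is online, so it suffices to consider a finite sequence of $n$ jobs. Deadlines are met by Lemmas 3–7.

Each job is released once, has one deadline, and retires at most once. Hence $E\le3n$ over the whole execution. Use Lemma 4 if $\Phi\le1/\varepsilon$, and sum (4) over the phases otherwise. In either case,
$$S=O(n+\Delta),\qquad \Gamma\le O(n)+\Delta/2 .$$
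The potential starts at 0 and is never negative, so $\Delta\le\Gamma$. Therefore $\Delta=O(n)$ and $S=O(n)$. Preemptions are switches, and each migration follows a preemption. ∎

## 3 Discussion

The order of the bound in Theorem 2 is optimal for $M\ge2$. Take $M+1$ tasks $(M,M+1)$ released together. Exactly one job waits in each of the $M+1$ slots, and each job waits exactly once. The $M-1$ jobs that wait in an interior slot are preempted.

Amortization is also necessary for preemptions. On one processor, take tasks $(1,2)$ and $(c,2c)$ released periodically. The long job can never run for three consecutive slots, so it is preempted at least $c/2-1$ times.

The two schedulers have different costs. Corollary 1 needs only one maximum flow and one rounding per event. The scheduler of Theorem 2 stores rates slot by slot, and uses a number of arithmetic operations per slot that is polynomial in $N$ and $\max_iP_i$. Its constant $\kappa$ is very large and has not been optimized. We report no experiments and make no claim that it outperforms existing schedulers at practical sizes.

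## 4 Related work

The closest work is that of Cho and Easwaran [8], from which we take the network and its fluid reservations. Reserving the share of an inactive sporadic task follows DP-Fair [7], as suggested in [8].

Optimal scheduling in discrete time began with Pfair [4]. PD² covers sporadic tasks [14]. BF [15] and BF² [12] enforce fairness only at boundaries, for periodic and sporadic tasks respectively. Bonifaci and Marchetti-Spaccamela [5] showed that discrete-time schedules are as powerful as continuous-time ones for feasibility. Theorem 2 concerns the additional requirements of online decisions and few preemptions.

Lemma 1 is a fractional relative of the swapping argument for Pfair [4]. It also resembles pipage rounding [1] and dependent rounding [6]. What we need from it is that it applies online, with fractional future capacities, and preserves floors and ceilings at all later times.

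In continuous time, RUN [13] attains $O(\log M)$ preemptions per job for periodic tasks. Our two absorption rules are versions of its packing and duality operations. SPRINT [3] extends RUN to many, but not all, sporadic task sets. U-EDF [11] and QPS [9] are RT-optimal for sporadic tasks. Filling the fractional capacity of a processor group with migrating work is an idea used in EKG [2] and QPS.

## 5 Conclusion

The fractional flow network of the active jobs can always be rounded in its first window. This gives RT-optimal discrete-time scheduling of sporadic implicit-deadline tasks in $O(N^3)$ operations per event. For a task set known in advance, controlling the same plans gives $O(1)$ amortized preemptions and migrations per job, even at full utilization. It remains open whether one discrete-time scheduler can combine a small constant with strongly polynomial running time.
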